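# ONE CLASSIFIER FOR EVERY ATTACKED SUBSET: THE SHARP PRICE OF NOT KNOWING WHICH INSTANCES ARE ATTACKED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An attacker often perturbs only some test instances, and the defender does not know which ones. We determine the worst-case cost of this ignorance relative to an oracle that knows the attack. The oracle chooses from a class of VC dimension $d$ (graph dimension for more than two labels), has clean error at most $\eta$, and must be robust at twice the displacement of each attacked instance.

Given $\eta$ and $n$ clean examples, we learn one randomized classifier whose error exceeds the oracle's loss by at most $(1+\gamma)\sqrt{2\eta}+\tilde O(\sqrt{d/n})$, for any fixed $\gamma>0$. The bound holds in every metric space, simultaneously for all attacked subsets and all instance-dependent radii. The constant $\sqrt2$ is optimal as $\eta\to0$, the sampling term is optimal up to logarithms, and the factor two in the radius cannot be reduced in general.

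We also allow the defender to remember the unlabeled inputs of an attacked i.i.d. test stream. With $K$ labels, the large-sample price is then $\Theta(\min\{K\eta,\sqrt\eta\})$, and it is $(1+o(1))K\eta$ for fixed $K$ as $\eta\to0$. The results are statistical: our algorithms are not computationally efficient in general.

## 1 INTRODUCTION

Adversarial training protects a model against small perturbations of its input, usually at some cost in clean accuracy (Madry et al., 2018; Zhang et al., 2019). The sample complexity of robust learning is now settled for VC classes when the perturbation set of each instance is known (Montasser, 2026; Hanneke & Shaeiri, 2026). However, an attacker may care only about certain faces or certain traffic signs. The right trade-off between accuracy and robustness then depends on a subset that the learner never sees.

The paper *Robust Training through Adversarially Selected Data Subsets* [ROGET] asks for one defense that performs well whichever subset is attacked. Its authors minimize the largest training loss over subsets of a given size, and give approximation guarantees for that objective. In one experiment (their Table 4), they also reveal the attacker's selection strategy during validation. Their uninformed model performs about as well as the informed baselines.

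This observation suggests a stronger goal than min-max optimality. A min-max guarantee compares the defender's loss on every subset with the value of the worst case. One would prefer to compare it, on each subset, with the best model *for that subset*. These best models may differ from one subset to the next, and each may gain its robustness by misclassifying different clean instances. We ask how closely one defense can match all of them. Appendix B discusses related work.

### 1.1 OUR CONTRIBUTIONS

We call the defender's error minus the oracle's loss the *price* of not knowing the attack. Here the oracle has clean error at most $\eta$ and is evaluated at twice the attack radius.

**One classifier for all attacks.** We give a learner, ROLL (RObust Lottery Learner), that takes $\eta$ as input and pays essentially $\sqrt{2\eta}+\tilde O(\sqrt{d/n})$ (Theorem 5). It is not told the subset, its size or the radii, and it never sees an attacked example during training. To our knowledge, this is the first such guarantee for all VC classes.

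**Instance-optimal robust radii.** The same theorem gives one deterministic classifier that compares well with every hypothesis of clean error at most $\eta$. Its robust radius is at least half of that hypothesis's radius, except on a set of probability $O(\sqrt\eta)+\tilde O(\sqrt{d/n})$.

**The value of watching the test stream.** A defender that remembers earlier test inputs pays at most $K\eta$ plus a vanishing term, without test labels and without knowing $\eta$ (Theorem 6).

**Matching lower bounds.** Theorem 7 gives the right-hand column below. The lower bounds are for worst-case spaces, classes and distributions, with $\eta\le1/8$.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Fixed classifier, large sample | $\sqrt{2\eta}$ | $\sqrt{2\eta}-2\eta$ |
| Fixed classifier, $\eta=0$, $n\ge d$ | $\tilde O(\sqrt{d/n})$ | $\frac1{14}\sqrt{d/n}$ |
| Long stream, large sample | $\min\{K\eta,\sqrt{2\eta}\}$ | $\frac18\min\{K\eta,\sqrt{2\eta}\}$ |
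| Same, $K$ fixed and $\eta\to0$ | $K\eta$ | $(1-o(1))K\eta$ |
| Radius factor below two, $\eta=0$ | – | $1/6$ |

## 2 PROBLEM FORMULATION

**Instances, hypotheses and losses.** Instances lie in a metric space $(\mathcal X,\mathrm{dist})$ with closed balls $B(x,r)$. The label set $\mathcal Y$ has finite size $K\ge2$. We fix a nonempty class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ whose graphs $\{(x,y):h(x)=y\}$ have VC dimension at most $d$, where $d\ge1$. For $K=2$, the VC dimension of the graphs is the usual VC dimension of $\mathcal H$. For an unknown distribution $P$ on $\mathcal X\times\mathcal Y$, define

$$c(h)=P\{h(x)\ne y\},\qquad \ell_r(h;x,y)=\mathbf 1[\exists x'\in B(x,r):h(x')\ne y].$$

The learner receives $n$ independent examples from $P$. As usual, we assume that all functions below are measurable, which is automatic for countable $\mathcal X$. We write $[u]_+=\max\{u,0\}$, set $\sup\emptyset=0$, and use $C$ for universal constants.

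**Perturbation of a selected subset.** An *attack* $a$ is any possibly randomized map from a labeled instance $(x,y)$ to a point $z$. The attacked subset consists of the instances with $z\neq x$. Neither its probability nor the displacements are restricted.

A *fixed classifier* $p$ maps each $z$ to a probability vector $(p_y(z))_{y\in\mathcal Y}$. Its error is $\mathrm{err}_a(p)=\mathbb E[1-p_y(z)]$. The attack may depend on $P$, the training sample and $p$, but not on the fresh coin used to predict.

**The oracle's loss.** For a radius factor $\kappa\ge1$, let

$$F_a^\kappa(h)=\mathbb E\,\ell_{\kappa\cdot\mathrm{dist}(x,z)}(h;x,y),\qquad F_a=F_a^2. \tag{1}$$

If $a$ moves only the instances in $S$, each by at most $\epsilon$, then

$$F_a(h)\le \mathbb E\big[\mathbf 1_S\,\ell_{2\epsilon}(h;x,y)+\mathbf 1_{S^c}\,\ell_0(h;x,y)\big].$$

The right side is the population version of objective (1) in [ROGET], with zero-one loss, equal weights and an exact attacker of radius $2\epsilon$. Our goal is to bound $\mathrm{err}_a(p)-F_a(h)$ for all pairs $(a,h)$ at once.

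**Hardness analysis.** No method that returns a member of $\mathcal H$, or a mixture of members, can do this in general. Take $\mathcal X=\{0,1,10,11\}\subset\mathbb R$, and let $P$ be uniform on the labeled points $(0,0)$ and $(10,1)$. Let $\mathcal H=\{h_0,h_1\}$, where $h_y$ is correct on both of these points and gives label $y$ to both $1$ and $11$. Let $a_y$ move class $y$ one unit to the right. Then $F_{a_y}(h_y)=0$ for both $y$, whereas every mixture has error at least $1/4$ under one of the two attacks.

## 3 PROPOSED APPROACH

### 3.1 CHARACTERIZATION THROUGH SCORES AND LOTTERIES

We first remove the attack from the problem. Define

$$\mathrm{gap}_h(p;x,y)=\sup\{1-p_y(z):\ \ell_{2\,\mathrm{dist}(x,z)}(h;x,y)=0\}.$$

For every $z$ we have $1-p_y(z)\le\ell_{2\,\mathrm{dist}(x,z)}(h;x,y)+\mathrm{gap}_h(p;x,y)$. Hence

$$\mathrm{err}_a(p)\le F_a(h)+\mathbb E_P\,\mathrm{gap}_h(p;x,y)\quad\text{for every attack }a. \tag{2}$$

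**Definition 1.** *The safe region $R_h(x,y)$ is the union of the balls centered at $x$ on which $h\equiv y$. A score is a function $g:\mathcal X\times\mathcal Y\to[0,1]$. Its two errors are*

$$\mathrm{miss}_h(g;x,y)=\sup_{z\in R_h(x,y)}(1-g(z,y)),\qquad \mathrm{extra}(g;x,y)=\max_{y'\ne y}g(x,y').$$

A score may endorse several labels at one point, and it is penalized for doing so only at clean instances. The next lemma turns a score into a classifier. Proofs for this section are in Appendix C.

**Lemma 2 (Decoding).** *Given a score $g$, let*

$$A_y(z,r)=\inf_{x'\in B(z,r)}g(x',y),\qquad s_y(z)=\sup_{r\ge0}\Big[A_y(z,r)-\max_{y'\ne y}A_{y'}(z,r)\Big]_+ .$$

*Then $\sum_ys_y(z)\le1$. The classifier $p_y=s_y+(1-\sum_{y'}s_{y'})/K$ satisfies, for all $h,x,y$,*

$$\mathrm{gap}_h(p;x,y)\le\mathrm{miss}_h(g;x,y)+\mathrm{extra}(g;x,y).$$

At a fixed $(x,y)$, the safe regions of different hypotheses are nested. Each example therefore ranks the hypotheses, as a voter ranks candidates. There need not be a hypothesis that most examples rank highly. However, there is always a lottery over hypotheses that no challenger can beat decisively on many examples.

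Let $\mathcal C$ be the pointwise closure of the convex hull of the functions $(x,y)\mapsto\mathbf 1[h(x)=y]$, $h\in\mathcal H$. A *challenge* to a finite sample $((x_i,y_i))_{i\in A}$ consists of a hypothesis $h$, a set $M\subseteq A$, and points $z_i\in R_h(x_i,y_i)$ for $i\in M$.

**Lemma 3 (Lottery).** *For every finite sample and every $\tau>0$, there is $f\in\mathcal C$ such that every challenge satisfies*

$$\sum_{i\in M}\big(\tau-f(z_i,y_i)\big)+\sum_{i\in A}\big(1-f(x_i,y_i)\big)\le \frac{|A|\tau^2}{2}+\sum_{i\in A}\mathbf 1[h(x_i)\ne y_i]. \tag{3}$$

This adapts the minimax argument for stable lotteries (Cheng et al., 2020; Charikar et al., 2024), with clean error acting as a cost on each candidate.

### 3.2 ROLL: A FIXED CLASSIFIER FOR ALL SUBSETS

**Development of ROLL.** Dividing (3) by $\tau|A|$ shows that the score $\min\{1,f/\tau\}$ has total empirical error at most $\tau/2+\hat c(h)/\tau$, where $\hat c(h)$ is the empirical clean error. This is the source of the square root.

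Two difficulties remain. First, robust losses of a VC class need not converge uniformly (Montasser et al., 2019). We handle this with the binomial bagging of Hanneke & Shaeiri (2026), which yields a bound in expectation for each fixed $h$. Second, the attack, and hence the best $h$, may depend on our output. We obtain a bound for all $h$ at once by averaging independent scores and using the nesting of safe regions again.

**Algorithm 1: ROLL**

**Require:** $n$ examples; $\theta\in(0,1]$; $\gamma,\delta\in(0,1)$.

1. Set $\beta=\gamma/10$, $J=\lceil2\beta^{-2}\ln(4n/(\beta\delta))\rceil$ and $m=\lfloor n/J\rfloor$.
2. Take disjoint blocks $D_1,\dots,D_J$ of size $m$, and let $g_j=\mathrm{SCORE}(D_j,\theta,\beta)$.
3. Let $G$ be $\big(\frac1J\sum_jg_j-\beta\big)/(1-2\beta)$, clipped to $[0,1]$.
4. Return the classifier $p$ obtained from $G$ by Lemma 2.

**Procedure** $\mathrm{SCORE}(D,\theta,\beta)$, where $|D|=m$:

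1. For each $A\subseteq[m]$, select $f_A$ from Lemma 3 for the subsample $D_A$ and $\tau=(1+\beta)\theta$. The selection depends only on $D_A$ and $\tau$.
2. Set $\bar f=2^{-m}\sum_Af_A$ and return $\min\{1,\bar f/\theta\}$.

**Guarantees.** We state the bound for one score, followed by the main result.

**Lemma 4 (Bagging).** *Let $\theta,\beta\in(0,1]$, $m\ge0$ and $h\in\mathcal H$. For independent $D\sim P^m$ and $(x,y)\sim P$, the score $g=\mathrm{SCORE}(D,\theta,\beta)$ satisfies*

$$\mathbb E[\mathrm{miss}_h(g;x,y)+\mathrm{extra}(g;x,y)]\le(1+\beta)^3\Big(\frac\theta2+\frac{c(h)}\theta\Big)+\frac{12\,d\ln(m+2)}{\beta\theta(m+1)} .$$

**Theorem 5.** *Let $n\ge2$ and $\xi=C\,d\ln^2(n/(\gamma\delta))/(\gamma^3n)$. For every $P$, with probability at least $1-\delta$, the output of ROLL satisfies*

$$\mathrm{err}_a(p)\le F_a(h)+(1+\gamma)\Big(\frac\theta2+\frac{c(h)+\xi}{\theta}\Big) \tag{4}$$

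*for all $h\in\mathcal H$ and all attacks $a$. If $\eta\ge0$ and $\theta=\min\{1,\sqrt{2(\eta+\xi)}\}$, then on the same event every $h$ with $c(h)\le\eta$ satisfies the following.*

*(1) For every attack, $\mathrm{err}_a(p)\le F_a(h)+(1+\gamma)\sqrt{2(\eta+\xi)}$.*

*(2) For the deterministic classifier $\hat h(z)=\arg\max_yp_y(z)$,*

$$P\{\exists r\ge0:\ \ell_{2r}(h;x,y)=0\text{ and }\ell_r(\hat h;x,y)=1\}\le2(1+\gamma)\sqrt{2(\eta+\xi)} .$$

Only the oracle's clean error is bounded by $\eta$; its loss under attack may be large. Apart from $d$, no parameter of the class or of the space enters the bounds.

### 3.3 ADAPTING TO AN UNLABELED TEST STREAM

Now suppose that test instances arrive in $T$ rounds. In round $t$, a fresh $(x_t,y_t)\sim P$ is drawn independently of the past. The attacker sees it, together with the training sample and the whole history, and chooses $z_t$. The defender sees only $z_t$ and immediately outputs a probability vector $p_t$. It never receives a test label.

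We turn $\mathcal H$ into finitely many experts. At $z_t$, each expert proposes a label and a radius up to which it endorses that label. An expert is penalized when other experts endorse a different label at least as far out. This comparison needs no true labels.

**Algorithm 2: ROLL-Stream**

1. Take three disjoint parts of the sample, each of size $m=\lfloor n/3\rfloor$. Set $\theta=\min\{1,\sqrt{d\ln n/n}\}$.
2. Choose $h_1,\dots,h_N\in\mathcal H$, one for each labeling that $\mathcal H$ induces on the first part.
3. For each $e\in[N]$, relabel the second part by $h_e$ and run SCORE with parameters $(\theta,1)$ to obtain $g_e$. Let $L_e(x)=\{y:g_e(x,y)\ge1/2\}$.
4. Let $\hat c_e$ be the mean of $b_e(x,y)=\mathbf 1[L_e(x)\not\subseteq\{y\}]$ over the third part. Let $\mu_1$ be uniform on $[N]$.
5. In round $t$, do the following.
   - Let $I_e(y)=\{r\ge0: y\in L_e(x')\text{ for all }x'\in B(z_t,r)\}$. These sets are initial segments of $[0,\infty)$. Choose $y_e$ to make $I_e(y_e)$ largest under inclusion, and put $I_e=I_e(y_e)$.
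   - Put $w_e=\mu_t\{e':y_{e'}\ne y_e,\ I_{e'}\supseteq I_e\}$ and $\phi_e(p)=\max\{1-p_{y_e}-Kw_e,\ -\min_yp_y\}$.
   - Output a $p_t$ with $\sum_e\mu_{t,e}\phi_e(p_t)\le0$. Lemma 9 shows that one exists. Write $\phi_{t,e}=\phi_e(p_t)$.
   - Set $\mu_{t+1,e}\propto\mu_{t,e}\exp\big(\lambda(\phi_{t,e}-K\hat c_e)\big)$, where $\lambda=\sqrt{8\ln N/T}/(K+2)$.

**Theorem 6.** *For $n\ge3$, every $P$, every such attacker and every fixed $h\in\mathcal H$, ROLL-Stream satisfies*

$$\mathbb E\,\frac1T\sum_{t=1}^T(1-p_{t,y_t})\le\mathbb E\,\frac1T\sum_{t=1}^T\ell_{2\,\mathrm{dist}(x_t,z_t)}(h;x_t,y_t)+Kc(h)+CK\sqrt{\frac{d\ln n}{\min\{n,T\}}} .$$

The output of ROLL can also be used on the stream, since $\mathrm{gap}_h$ takes a supremum over $z$. Given $\eta$, the better of the two algorithms has large-sample price at most $\min\{K\eta,\sqrt{2\eta}\}$.

## 4 LOWER BOUNDS

Parts (1)–(3) below hold for every radius factor, so a stronger robustness requirement on the oracle would not improve the rates. Parts (3) and (4) apply even to defenders that know $P$ and see all of $z_1,\dots,z_T$ before predicting. In those parts, the attack acts independently on each instance. Proofs are in Appendix D.

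**Theorem 7.** *Let $\kappa\ge1$ and $0<\eta\le1/8$.*

*(1) There are a finite $\mathcal X\subset\mathbb R$, a binary class of VC dimension at most $2$, and a distribution $P$ with the following property. For every fixed classifier $p$, some $h$ and $a$ satisfy $F_a^\kappa(h)=c(h)\le\eta$ and $\mathrm{err}_a(p)\ge\sqrt{2\eta}-\eta$.*

*(2) For $n\ge d$, there is a binary class of VC dimension $d$ on a finite subset of $\mathbb R$ with the following property. For every learner of a fixed classifier, some $P,h,a$ satisfy $F_a^\kappa(h)=0$ and $\mathbb E\,\mathrm{err}_a(p)\ge\frac1{14}\sqrt{d/n}$.*

*(3) Let $K_0=\min\{K,\lfloor(2\eta)^{-1/2}\rfloor\}$ and $N=\lfloor1/(2K_0\eta)\rfloor$. There are a finite $\mathcal X\subset\mathbb R$, a class with $d=1$, and a distribution $P$ with the following property. For every stream defender, there are $h,a$ with $c(h)=\eta$ such that its expected average error is at least*

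$$F_a^\kappa(h)+(1-1/N)K_0\eta\ \ge\ F_a^\kappa(h)+\tfrac18\min\{K\eta,\sqrt{2\eta}\}.$$

*(4) If $\kappa<2$, there are an eight-point metric space, two binary hypotheses and a distribution $P$ such that every stream defender has expected average error at least $1/6$ under some attack with $\min_hF_a^\kappa(h)=0$.*

Part (2) contrasts with the realizable rate $O(d/n)$ available when the perturbation sets are known. Part (3) shows that, once $K\ge\eta^{-1/2}$, watching the test stream improves the worst-case price by at most a constant factor.

## 5 CONCLUSION

One classifier can compete with the best model for every attacked subset, provided that this model is accurate on clean data and is evaluated at twice the attack radius. To leading order, the worst-case price is $\sqrt{2\eta}$. For a fixed number of labels, access to the unlabeled test stream lowers it to $K\eta$. In general, neither guarantee is attainable by selecting a model from the class, whatever training objective is used.

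# Appendix

## A FUTURE WORK

ROLL averages over exponentially many subsamples and optimizes over balls at prediction time. An efficient implementation using training and attack oracles would be valuable. We also leave open whether the logarithmic factor in the sampling term is necessary.

## B RELATED WORK

**Known perturbation sets.** Montasser et al. (2019) proved that VC classes are robustly learnable by improper rules. Montasser (2026) and Hanneke & Shaeiri (2026) obtained the optimal realizable rate, and the latter also obtained the optimal agnostic rate. These learners take one perturbation map as input and need no doubling of the radius, so they remain preferable when the map is known. Theorem 5 handles all maps $x\mapsto B(x,r(x))$ with a single output.

**Unknown and adaptive perturbation sets.** Montasser et al. (2021) learn through interaction with an attacker. Lechner et al. (2023) use ordered families of perturbation maps, attack oracles or abstention. Different attacked subsets give incomparable maps, and ROLL uses neither interaction nor abstention. Bhattacharjee & Chaudhuri (2021) and Chowdhury & Urner (2022) study consistency with locally adapted robustness regions. Balcan et al. (2023) give pointwise optimal reliability guarantees in the realizable case through agreement regions. Our bounds are agnostic and need no control of the disagreement region.

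**Access to test inputs.** For a known radius $\epsilon$ and a complete test batch, Montasser et al. (2022) achieve twice the optimal robust error at radius $2\epsilon$, plus a sampling term. Theorem 6 is sequential, does not know the radii, and has coefficient one on the robust loss, with an added multiple of the clean error. Goldwasser et al. (2020) handle arbitrary test inputs by abstaining, and also find a $\sqrt{d/n}$ rate in a realizable problem.

**Sources of the techniques.**

- Letting the opponent choose both a candidate and a set of voters, as in Lemma 3, is due to Charikar et al. (2024). The instance in Theorem 7(1) encodes Condorcet's cyclic preferences.
- Lemma 4 fixes the leave-one-out attacks before drawing the subsample, following Montasser (2026) and Hanneke & Shaeiri (2026).
- Searching a ball around the test point at the cost of half the radius appears in Montasser et al. (2022) and Tramèr (2022).
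- The comparisons in Algorithm 2 are related to minimax hypothesis selection (Bousquet et al., 2019).
- Lemma 8 is a standard offset Rademacher bound (cf. Liang et al., 2015).

## C PROOFS OF THE RESULTS IN SECTION 3

### C.1 DECODING: LEMMA 2

*Proof.* Fix $z$. Take any distinct labels with one radius each, indexed as $y_1,\dots,y_k$ so that $r_1\le\dots\le r_k$. Put $\alpha_j=A_{y_j}(z,r_j)$ and $\alpha_{k+1}=0$. Each $A_y(z,\cdot)$ is nonnegative and nonincreasing, so

$$A_{y_j}(z,r_j)-\max_{y'\ne y_j}A_{y'}(z,r_j)\le\alpha_j-\alpha_{j+1}.$$

The right sides sum to $\alpha_1\le1$. Apply this to the labels with $s_y(z)>0$ and take suprema over their radii. This gives $\sum_ys_y(z)\le1$.

Next let $r=\mathrm{dist}(x,z)$ and suppose that $\ell_{2r}(h;x,y)=0$. Then $B(z,r)\subseteq B(x,2r)\subseteq R_h(x,y)$, so $A_y(z,r)\ge1-\mathrm{miss}_h(g;x,y)$. Since $x\in B(z,r)$, we also have $A_{y'}(z,r)\le\mathrm{extra}(g;x,y)$ for all $y'\neq y$. The claim follows from $p_y(z)\ge s_y(z)$. $\square$

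### C.2 EXISTENCE OF THE LOTTERY: LEMMA 3

*Proof.* The set $\mathcal C$ is compact in the product topology, and each challenge imposes a closed condition on $f$. It therefore suffices to satisfy finitely many challenges.

Consider the finite zero-sum game in which the opponent picks one of these challenges and we pick one of their hypotheses. The payoff is the left side of (3) minus its right side. Fix a mixed strategy of the opponent, and let $(h,M,z)$ and $(h',M',z')$ be independent draws from it. We respond with $h'$. The two clean-error sums then have equal expectations.

Let $q_i=\Pr(i\in M)$. Suppose that $i\in M\cap M'$ and $\mathrm{dist}(x_i,z_i)\le\mathrm{dist}(x_i,z_i')$. Since $z_i'\in R_{h'}(x_i,y_i)$, we get $h'(z_i)=y_i$. By symmetry, this situation has probability at least $q_i^2/2$. The expected payoff is thus at most

$$\sum_{i\in A}\Big(\tau q_i-\frac{q_i^2}2-\frac{\tau^2}2\Big)\le0.$$

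By the minimax theorem, one mixture satisfies all the chosen challenges. $\square$

### C.3 GENERALIZATION FOR ONE HYPOTHESIS: LEMMA 4

*Proof.* Since $\sum_y\bar f(x,y)=1$, we have

$$\theta\big[\mathrm{miss}_h(g;x,y)+\mathrm{extra}(g;x,y)\big]\le\sup_{z\in R_h(x,y)}[\theta-\bar f(z,y)]_++1-\bar f(x,y). \tag{5}$$

Fix $N=m+1$ labeled examples, and let $e$ be the number that $h$ misclassifies. Let $\bar f^{-i}$ be the average computed without example $i$. For a uniformly random $A\subseteq[N]$, we have $\bar f^{-i}=\mathbb E[f_A\mid i\notin A]$.

Evaluate the right side of (5) at $\bar f^{-i}$ and $(x_i,y_i)$, and sum over $i$. The result is the supremum, over challenges with hypothesis $h$, of

$$Q=\sum_{i\in M}\big(\theta-\bar f^{-i}(z_i,y_i)\big)+\sum_{i=1}^N\big(1-\bar f^{-i}(x_i,y_i)\big).$$

Fix such a challenge. It does not depend on $A$. Put $u_i=f_A(z_i,y_i)$ and $v_i=1-f_A(x_i,y_i)$, and define

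$$U_{\rm in}=2\mathbb E\!\sum_{i\in M\cap A}\!u_i,\quad U_{\rm out}=2\mathbb E\!\sum_{i\in M\setminus A}\!u_i,\quad V_{\rm in}=2\mathbb E\sum_{i\in A}v_i,\quad V_{\rm out}=2\mathbb E\sum_{i\notin A}v_i .$$

Then $Q=\theta|M|-U_{\rm out}+V_{\rm out}$.

On a finite set, each member of $\mathcal C$ agrees with a mixture of hypotheses. Hence $(u_i)_{i\in M}$ is a convex combination of the indicators of the sets $\{i\in M:h'(z_i)=y_i\}$, $h'\in\mathcal H$. Likewise, $(v_i)$ is a convex combination of the indicators of the sets $\{i:h'(x_i)\ne y_i\}$. By Sauer's lemma, each family has at most $(N+1)^d$ members. With $b=1+\beta$ and $\Delta=6d\ln(N+1)/\beta$, Lemma 8 gives

$$U_{\rm in}\le b\,U_{\rm out}+\Delta,\qquad V_{\rm out}\le b\,V_{\rm in}+\Delta. \tag{6}$$

Let $\Gamma=Nb^2\theta^2/2+e$. Apply (3) to $f_A$, once with the set $M\cap A$ and once with the empty set. Taking expectations and doubling gives

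$$b\theta|M|-U_{\rm in}\le \Gamma-V_{\rm in},\qquad 0\le\Gamma-V_{\rm in}. \tag{7}$$

Combining (6) and (7),

$$Q\le\frac{\Gamma-V_{\rm in}+\Delta}{b}+bV_{\rm in}+\Delta\le b\Gamma+2\Delta\le b^3\Big(\frac{N\theta^2}2+e\Big)+2\Delta .$$

Take the supremum over challenges, and then the expectation over $N$ independent examples. Each of the $N$ leave-one-out terms has the same expectation as the right side of (5), and $\mathbb E e=Nc(h)$. Dividing by $N\theta$ proves the lemma. $\square$

### C.4 ALL HYPOTHESES AT ONCE: THEOREM 5

*Proof.* **Concentration at one instance.** Fix $(x,y)$. Put $W_j(h)=\mathrm{miss}_h(g_j;x,y)$ and $V_j=\mathrm{extra}(g_j;x,y)$. Let $w(h)$ and $v$ be their expectations over the training sample.

Partition $\mathcal H$ into at most $\lceil2/\beta\rceil$ groups, within each of which $w(h)$ varies by at most $\beta/2$. For a group $\mathcal G$, let $W_j(\mathcal G)=\sup_{h\in\mathcal G}W_j(h)$.

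The regions $R_h(x,y)$ are unions of concentric balls, and every set of radii has a countable cofinal subset. Hence $\mathcal G$ contains a sequence, independent of the sample, whose regions increase to $\bigcup_{h\in\mathcal G}R_h(x,y)$. By monotone convergence,

$$\mathbb EW_j(\mathcal G)\le w(h)+\beta/2\quad\text{for every }h\in\mathcal G .$$

Apply Hoeffding's inequality, with deviation $\beta/2$, to the variables $W_j(\mathcal G)$ for each group and to the variables $V_j$. Except with probability $(4/\beta)e^{-J\beta^2/2}\le\delta/n$, we obtain

$$\frac1J\sum_jW_j(h)\le w(h)+\beta\ \text{ for all }h\in\mathcal H,\qquad\frac1J\sum_jV_j\le v+\beta. \tag{8}$$

Write $\bar g=\frac1J\sum_jg_j$. The definition of $G$ gives

$$1-G\le\frac{[1-\bar g-\beta]_+}{1-2\beta},\qquad G\le\frac{[\bar g-\beta]_+}{1-2\beta}.$$

A supremum of averages is at most the average of the suprema. Thus (8) and Lemma 2 imply

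$$\mathrm{gap}_h(p;x,y)\le\frac{w(h)+v}{1-2\beta}\quad\text{for all }h\in\mathcal H. \tag{9}$$

**Averaging over instances.** By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ the instances at which (8) fails have $P$-measure at most $1/n$. On this event, integrate (9), use $\mathrm{gap}_h\le1$ on the exceptional set, and apply Lemma 4. For all $h$,

$$\mathbb E_P\,\mathrm{gap}_h\le\frac{(1+\beta)^3}{1-2\beta}\Big(\frac\theta2+\frac{c(h)}\theta\Big)+\frac{15\,dJ\ln(n+2)}{\beta\theta n}+\frac1n .$$

Here we used $m+1\ge n/J$ and $\beta\le1/10$. The first fraction is at most $1+10\beta=1+\gamma$. The last two terms sum to at most $\xi/\theta$ for a suitable $C$. Now (2) gives (4).

**Consequences.** For the stated $\theta$ and $c(h)\le\eta$, we get $\mathbb E_P\,\mathrm{gap}_h\le(1+\gamma)\sqrt{2(\eta+\xi)}$. This is trivial if the square root exceeds one. Part (1) follows.

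On the event in part (2), some $z\in B(x,r)$ has $\hat h(z)\ne y$, and hence $p_y(z)\le1/2$. Since $\ell_{2r}(h;x,y)=0$, this gives $\mathrm{gap}_h(p;x,y)\ge1/2$. Markov's inequality proves part (2). $\square$

### C.5 THE STREAM GUARANTEE: THEOREM 6

We use two standard facts.

- For a family of sets of VC dimension at most $d$, consider the largest probability of a member that misses an i.i.d. sample of size $m$. Its expectation is $O(d\ln(m+1)/m)$ (Blumer et al., 1989).
- For every sequence of $T$ gain vectors with entries in an interval of length $\Lambda$, exponential weights on $N$ experts with rate $\sqrt{8\ln N/T}/\Lambda$ has regret at most $\Lambda\sqrt{(T/2)\ln N}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2).

*Proof.* We may assume $K\le n$ and $d\ln n\le n$, since otherwise the bound is trivial. Sauer's lemma gives $N\le(mK+1)^d$, so $\ln(2N)=O(d\ln n)$.

**One expert represents $h$.** Let $e^*$ be the expert for which $h_{e^*}$ agrees with $h$ on the first part. The sets $\{x:h'(x)\ne h(x)\}$, $h'\in\mathcal H$, have VC dimension at most $d$. The first fact gives $\mathbb E\,P\{h_{e^*}(x)\ne h(x)\}=O(\theta^2)$.

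Call $x$ *regular* if $h_{e^*}(x)=h(x)$ and both $\mathrm{miss}_h$ and $\mathrm{extra}$ of $g_{e^*}$ at $(x,h_{e^*}(x))$ are below $1/2$. Condition on the first part and apply Lemma 4 to the law of $(x,h_{e^*}(x))$. After averaging over the first part, Markov's inequality shows that a fresh $x$ is irregular with probability $O(\theta)$. For regular $x$,

$$L_{e^*}(x)\subseteq\{h(x)\},\qquad h(x)\in L_{e^*}(x')\ \text{ for all }x'\in R_h(x,h(x)). \tag{10}$$

Put $c_e=\mathbb E_P\,b_e$. By (10), and by Hoeffding's inequality on the third part,

$$\mathbb E\,c_{e^*}\le c(h)+O(\theta),\qquad\mathbb E\max_e|\hat c_e-c_e|=O(\theta). \tag{11}$$

**One round.** Let $r=\mathrm{dist}(x_t,z_t)$. We claim that

$$1-p_{t,y_t}\le\ell_{2r}(h;x_t,y_t)+\mathbf 1[x_t\text{ irregular}]+\phi_{t,e^*}+K\sum_e\mu_{t,e}b_e(x_t,y_t). \tag{12}$$

If either of the first two terms equals one, this follows from $\phi_{t,e^*}\ge-p_{t,y_t}$.

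Otherwise $h(x_t)=y_t$ and $B(z_t,r)\subseteq R_h(x_t,y_t)$. By (10), $r\in I_{e^*}(y_t)\subseteq I_{e^*}$. Since $x_t\in B(z_t,r)$, every expert $e$ with $r\in I_e$ has $y_e\in L_e(x_t)$. For $e=e^*$, this and (10) force $y_{e^*}=y_t$. For each expert $e$ counted in $w_{e^*}$, it then forces $b_e(x_t,y_t)=1$. Therefore $w_{e^*}\le\sum_e\mu_{t,e}b_e(x_t,y_t)$. The first term in the definition of $\phi_{e^*}$ now gives (12).

**Summing over rounds.** The gains $\phi_{t,e}-K\hat c_e$ lie in $[-K-1,1]$, and $\sum_e\mu_{t,e}\phi_{t,e}\le0$. The regret bound yields

$$\sum_t\Big(\phi_{t,e^*}+K\sum_e\mu_{t,e}\hat c_e\Big)\le TK\hat c_{e^*}+(K+2)\sqrt{(T/2)\ln N}. \tag{13}$$

The weights $\mu_t$ are determined before $(x_t,y_t)$ is drawn, so $\mathbb E\sum_e\mu_{t,e}b_e(x_t,y_t)=\mathbb E\sum_e\mu_{t,e}c_e$. Sum (12) over $t$, take expectations, and substitute (11) and (13). Dividing by $T$ completes the proof. $\square$

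## D PROOF OF THEOREM 7

**Part (1).** Take integers $1\le J\le N$. For $v\in\{0,\dots,N-1\}$, place a *source* at $s_v=2v$ and *targets* at $t_{v,j}=2v+(2\kappa)^{-j}$, $j\in[J]$. Each source has label $1$ and mass $u=1/(N+J)$. Each target has label $0$ and mass $u/N$. The indices $v$ and $k$ are taken modulo $N$.

Hypothesis $h_k$ gives label $1$ to every source. It gives label $1$ to $t_{v,j}$ exactly when $k\in\{v+1,\dots,v+j\}$. Thus, at each point, the indices $k$ that predict $1$ form a cyclic arc. Three arcs induce at most six patterns, so the VC dimension is at most $2$. Moreover,

$$c(h_k)=\frac{J(J+1)}{2N(N+J)}.$$

Attack $a_k$ moves $s_{k-j}$ to $t_{k-j,j}$ for each $j\in[J]$. The ball of radius $\kappa(2\kappa)^{-j}$ around $s_{k-j}$ contains only that source and the targets $t_{k-j,j'}$ with $j'\ge j$. Hypothesis $h_k$ labels all of these $1$. Hence $F_{a_k}^\kappa(h_k)=c(h_k)$.

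Averaged over a uniform $k$, each target carries mass $u/N$ of each label. Every fixed classifier therefore has average error at least $NJ\cdot u/N=J/(N+J)$.

Let $\sigma=\sqrt{2\eta}-\eta\in(0,1/2)$ and $J=\lceil\sigma N/(1-\sigma)\rceil$. The average error is then at least $\sigma$. As $N\to\infty$, the clean error $c(h_k)$ tends to $\sigma^2/(2(1-\sigma))$. This limit is below $\eta$, because $2\eta(1-\sigma)-\sigma^2=\eta^2$. A sufficiently large $N$ proves the claim.

In the next two parts, a *pair* is a source and one target at distance $1/(2\kappa)$. Every other point is at distance more than $1/2$ from that source. Sources have label $1$ and targets have label $0$.

**Part (2).** Take $d$ groups of $N=\lceil\sqrt{2n/d}\rceil\ge2$ pairs. For $\mathbf k\in[N]^d$, let $h_{\mathbf k}$ give label $1$ to all sources and to target $k_i$ of each group $i$, and label $0$ elsewhere. This class has VC dimension $d$.

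Under $P_{\mathbf k}$, these $d$ selected targets have mass zero, each source has mass $u$, and each other target has mass $w=u/N$. Normalization gives $1/(d(N+1))\le u\le1/(dN)$. Attack $a_{\mathbf k}$ moves each selected source to its target, so $F^\kappa_{a_{\mathbf k}}(h_{\mathbf k})=0$.

Draw $\mathbf k$ uniformly, and fix target $v$ of group $i$. Let $\alpha$ and $\alpha'$ be the probabilities that the learned classifier predicts $1$ there, given $k_i=v$ and $k_i\ne v$ respectively. Changing $k_i$ changes the law of the sample by at most $nw\le1/2$ in total variation, so $\alpha-\alpha'\le1/2$. This target contributes

$$\frac uN(1-\alpha)+\Big(1-\frac1N\Big)w\alpha'\ge\frac w2(1-\alpha+\alpha')\ge\frac w4$$

to the expected error. The total is at least $dNw/4\ge1/(4(N+1))\ge\frac1{14}\sqrt{d/n}$.

**An observation for parts (3) and (4).** Suppose that several attacks on the same $P$ produce the same law of $z$, and choose one uniformly at random. Its identity is independent of the training sample and of $z_1,\dots,z_T$. Given these observations, $y_t$ has the conditional law of $y$ given $z=z_t$ under the averaged joint distribution. Every defender therefore has average error at least the Bayes error of that distribution.

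**Part (3).** We have $N\ge K_0\ge2$. Use the labels $0,\dots,K_0-1$ and take $N$ pairs $(s_v,t_v)$. Give each source mass $K_0\eta$ and each target mass $\eta$. For each label $y\ge2$, add a point $o_y$ with label $y$ and mass $N\eta$. The mass used is $N(2K_0-1)\eta\le1$. Put the remainder on one further point with label $0$.

Hypothesis $h_k$ is correct everywhere except that $h_k(t_k)=1$. Any two points carry at most three label patterns, so $d=1$. Also $c(h_k)=\eta$.

Let $w=(1-K_0/N)\eta$. Attack $a_k$ routes mass in two stages.

1. To every target $t_v$, send mass $w$ from $s_v$ and mass $\eta$ from each $o_y$.
2. Reroute to $s_k$ all the mass at $t_k$ whose label is not $1$, which totals $(K_0-1)\eta$. Replace it with the same amount of label-$1$ mass from $s_k$.

The second stage preserves the law of $z$, so this law does not depend on $k$. Hypothesis $h_k$ incurs no loss on unmoved mass or on mass leaving $s_k$. Therefore

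$$F^\kappa_{a_k}(h_k)\le(N-1)w+N(K_0-2)\eta+\eta .$$

In the averaged distribution, each target carries mass $(1-1/N)\eta$ of each of the $K_0$ labels. For label $1$, this holds because $w+(K_0-1)\eta/N=(1-1/N)\eta$. Each source carries mass $\eta/N$ of each label other than $1$, and at least $\eta$ of label $1$. The Bayes error is thus $N(K_0-1)\eta$. It exceeds the oracle's loss by at least

$$(N-1)(\eta-w)=(1-1/N)K_0\eta .$$

Finally, $1-1/N\ge1/2$ and $K_0\eta\ge\min\{K\eta,\sqrt{2\eta}/4\}$, which gives the second inequality.

**Part (4).** Let $\mathcal X$ be the cycle $\mathbb Z_8$ with its path metric. Let $P$ be uniform on six points: $7,0,1$ with label $1$, and $3,4,5$ with label $0$.

- Attack $a_+$ adds one to each of $0,1,4,5$. Hypothesis $h_+$ predicts $1$ exactly on $\{7,0,1,2\}$.
- Attack $a_-$ subtracts one from each of $7,0,3,4$. Hypothesis $h_-$ predicts $1$ exactly on $\{6,7,0,1\}$.

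For $1\le\kappa<2$, a ball of radius $\kappa$ contains only its center and the two neighbors. Hence $F^\kappa_{a_+}(h_+)=F^\kappa_{a_-}(h_-)=0$. Both attacks make $z$ uniform on $\{1,2,3,5,6,7\}$, but they produce opposite labels at $2$ and at $6$. The Bayes error of their average is $1/6$. $\square$

## E AUXILIARY LEMMAS

**Lemma 8.** *Let $\mathcal V$ be a nonempty family of subsets of $[N]$, let $A\subseteq[N]$ be uniformly random, and let $\beta\in(0,1]$. Then*

$$\mathbb E\max_{V\in\mathcal V}\big(|V\cap A|-(1+\beta)|V\setminus A|\big)\le\frac{3\ln|\mathcal V|}{\beta}.$$

*The same bound holds with $A$ replaced by its complement, and for convex combinations of the indicators of members of $\mathcal V$.*

*Proof.* Let $X_V$ denote the quantity being maximized, and put $s=\beta/3$. We have

$$e^s+e^{-(1+\beta)s}\le(1+s+s^2)+(1-(1+\beta)s+2s^2)=2.$$

By independence of the coordinates, $\mathbb Ee^{sX_V}\le1$. Jensen's inequality gives $s\,\mathbb E\max_VX_V\le\ln\sum_V\mathbb Ee^{sX_V}\le\ln|\mathcal V|$. The last two assertions follow from symmetry and linearity. $\square$

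**Lemma 9.** *In each round of Algorithm 2, there is a probability vector $p$ with $\sum_e\mu_{t,e}\phi_e(p)\le0$.*

*Proof.* The sum equals the maximum, over nonnegative splittings $\mu_{t,e}=\alpha_e+\sum_y\alpha_{e,y}$, of

$$\sum_e\alpha_e(1-p_{y_e}-Kw_e)-\sum_{e,y}\alpha_{e,y}p_y .$$

By the minimax theorem, it suffices to make this expression nonpositive for each fixed splitting.

Put $a_y=\sum_{e:y_e=y}\alpha_e$ and $s=\sum_ya_y$. The $K$ numbers $a_y+\sum_e\alpha_{e,y}$ sum to one. Their maximum $\nu$ therefore satisfies $\nu\ge1/K$, and $\nu\ge a_y$ for all $y$. Concentrating $p$ on a maximizing label gives the value $s-\nu-K\sum_e\alpha_ew_e$.

The sets $I_e$ are totally ordered by inclusion. Hence, of any two experts with different labels, at least one is counted in the other's $w_e$. It follows that

$$\sum_e\alpha_ew_e\ge\Pi:=\sum_{y<y'}a_ya_{y'}.$$

Bonferroni's inequality, for independent events of probabilities $a_y/\nu$, gives

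$$0\le\prod_y\Big(1-\frac{a_y}\nu\Big)\le1-\frac s\nu+\frac\Pi{\nu^2}.$$

Thus $s-\nu\le\Pi/\nu\le K\Pi$, and the value is nonpositive. $\square$
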